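\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{assumption}{Assumption}[subsection]
\newtheorem{corollary}{Corollary}[subsection]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\renewenvironment{abstract}{\par\noindent\textbf{\abstractname.} \ignorespaces}{\par\medskip}

\title{\textbf{Sharp P\'eclet laws for encoding H\"older winds\\ in real-time source inversion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time source inversion with a neural matrix operator (NEMO) begins by compressing the model parameter to a few basis coefficients. For contaminant transport this parameter is the wind, and existing theory does not determine how many coefficients are needed at high P\'eclet number $\Pe$. This work answers the question for steady incompressible winds in a sufficiently large ball of $C^\alpha$, $0<\alpha<1$, on the $n$-dimensional torus. The sources and sensors are smooth and fixed, and one source--sensor pair is localized and well separated. For $n\ge2$ and large $\Pe$, the least worst-case error in the subspace posterior obtainable from $r$ linear measurements of the wind has exact order $\min\{1,\Pe^{2}r^{-2(1+\alpha)/n}\}$. A Fourier encoder attains this order, and no basis, network or deterministic adaptive measurement strategy improves it. For $n=3$ and the Kolmogorov exponent $\alpha=1/3$, accuracy $\epsilon$ therefore takes order $\Pe^{9/4}\epsilon^{-9/8}$ coefficients, even with one source and one sensor. We also determine the cost for randomized encoders that sample the wind at adaptively chosen points. For $n\ge3$, small root-mean-square error $\epsilon$, and $\Pe$ large depending on $\epsilon$, the optimal number of samples has exact order $\epsilon^{-2}\Pe^{1/(1+2\alpha)}$. In the Kolmogorov case, the exponent $9/4$ falls to $3/5$.
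\end{abstract}

\section{Introduction}

We seek to determine how much a digital twin must know about the wind in order to infer the source of an airborne contaminant. The sensor readings depend linearly on the source $q$ and nonlinearly on the wind $m$. Pham, O'Leary-Roseberry, Ghattas and Willcox~\cite{nemo} exploit this structure with the neural matrix operator (NEMO). A linear encoder reduces $m$ to $r_m$ coefficients, a network maps these to the reduced parameter-to-observable (p2o) matrix, and the posterior follows in closed form. Their contaminant example uses a three-parameter family of potential flows, so that $r_m=3$. Their convergence rates assume a fixed smooth map. They name low-dimensional representability as the condition on which the method rests, and propose nonlinear encoders for problems where it fails.

Atmospheric winds are rough, and the P\'eclet number $\Pe$ is large. This alone does not imply that $r_m$ must be large. The target is a small matrix of smooth averages of the concentration, and such averages might be insensitive to small eddies. Two questions therefore decide whether the approach scales. How fast must a linear encoder grow with $\Pe$? How much can be saved by a nonlinear encoder that chooses where to look? We answer both, with matching upper and lower bounds, for steady incompressible winds in a large ball of $C^\alpha(\T^n)$, $0<\alpha<1$.

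Existing approximation rates for neural operators rely on holomorphy~\cite{hsz} or on a stability estimate for the PDE~\cite{deng}, and do not identify the sharp dependence on $\Pe$. Known lower bounds concern operators constructed to be hard within a smoothness class, the size of a linear output basis, or the transport of discontinuous initial data~\cite{ls,pca,lmhm}. Parabolic problems with partially known drift have been studied in information-based complexity at fixed diffusivity~\cite{pr}. In turbulence, dimensional analysis gives the Obukhov--Corrsin length $\Pe^{-3/4}$~\cite{corrsin}, and hence $\Pe^{9/4}$ degrees of freedom for the entire scalar field. Rigorous upper bounds of this kind are known for Navier--Stokes attractors~\cite{cfmt}. We show that, in the worst case, the full count is needed for a single smooth sensor reading. To our knowledge, neither of the following laws was known.

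\begin{enumerate}
\item \textbf{A sharp law for linear encoders.} For $n\ge2$ and large $\Pe$, the optimal worst-case error from $r$ deterministic linear measurements has order $\min\{1,\Pe^2r^{-2(1+\alpha)/n}\}$. For suitable training distributions, the same lower bound holds in mean square for proper orthogonal decomposition (POD), the wind encoder of~\cite{nemo}.
\item \textbf{A sharp law for sampling encoders.} For $n\ge3$, small $\epsilon$, and $\Pe$ large depending on $\epsilon$, root-mean-square error $\epsilon$ takes order $\epsilon^{-2}\Pe^{1/(1+2\alpha)}$ random adaptive samples of the wind. The exponent does not depend on $n$.
\item \textbf{An explicit family of steady flows} that makes a remote sensor respond to eddies at the diffusive scale. It yields both lower bounds, for every smooth source and sensor that are localized and well separated (Assumption~\ref{ass}).
\end{enumerate}

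Section~\ref{sec:methods} defines the problem and the two classes of encoders. Section~\ref{sec:results} states and discusses the theorems, and Section~\ref{sec:conclusion} describes their limits. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

This section sets up the transport problem (Section~\ref{sec:problem}), the inverse solution to be computed (Section~\ref{sec:ip}), and the information about the wind that a method may use (Section~\ref{sec:encoders}).

\subsection{Problem Definition}\label{sec:problem}

On $\T^n=\R^n/\mathbb Z^n$, the concentration $u$ solves
\begin{equation}\label{eq:pde}
\partial_tu+m\cdot\nabla u-\kappa\Delta u=0,\qquad u(0)=q,\qquad \Pe:=\kappa^{-1}\ge1 .
\end{equation}
For fixed $0<\alpha<1$ and $M>0$, the wind is a time-independent field in
\[
\mathcal W=\{m\in C^\alpha(\T^n;\R^n):\ \nabla\cdot m=0,\ \|m\|_{C^\alpha}\le M\}.
\]
Fix smooth source modes $\phi_1,\dots,\phi_{r_q}$, smooth sensor footprints $b_1,\dots,b_d$, and observation times $t_i\in(0,1]$ with $t_1=1$. If $u_j$ solves \eqref{eq:pde} with $q=\phi_j$, the reduced p2o matrix is
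\[
\mathbf F(m)_{ij}=\int_{\T^n}b_i\,u_j(t_i).
\]
The upper bounds need nothing more. The lower bounds use one remote sensor.

\begin{assumption}\label{ass}
The footprint $b=b_1$ is nonzero, and there is a nonzero $q\in\operatorname{span}\{\phi_j\}$ such that the supports $E_q,E_b$ satisfy
\[
\operatorname{dist}(E_q,E_b)>\operatorname{diam}E_q+\operatorname{diam}E_b,\qquad \operatorname{diam}(E_q\cup E_b)\le\tfrac1{10}.
\]
\end{assumption}
\noindent The second condition keeps periodic images out of the construction. The case $d=r_q=1$ is allowed.

\subsection{Subspace Inverse Problem}\label{sec:ip}

Fix a positive definite noise covariance $\Gamma$ and a regularization parameter $\gamma>0$. Given data $\mathbf d$, the subspace posterior of~\cite{nemo} has mean $\mathbf q_r^\star=\mathbf G\mathbf d$ and covariance $\mathbf C$, where
\begin{equation}\label{eq:post}
\mathbf C=(\mathbf F^\top\Gamma^{-1}\mathbf F+\gamma I)^{-1},\qquad \mathbf G=\mathbf C\mathbf F^\top\Gamma^{-1}.
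\end{equation}
The target of computation is the pair $\mathbf P(m)=(\mathbf G,\mathbf C)$, and errors are measured in the Frobenius norm.

The matrices $\mathbf F(m)$ are bounded uniformly in $m$ and $\kappa$, because \eqref{eq:pde} does not increase the $L^2$ norm. On bounded sets of matrices $\mathbf F$, both \eqref{eq:post} and its inverse $\mathbf F^\top=\mathbf C^{-1}\mathbf G\Gamma$ are Lipschitz, and they extend to globally Lipschitz maps. An approximation of either $\mathbf F$ or $\mathbf P$ thus yields an approximation of the other with comparable error. We prove all bounds for $\mathbf F$. The lower bounds then apply also to methods that predict the posterior directly.

\subsection{Encoders of the Wind}\label{sec:encoders}

\paragraph{Linear encoders}
A method of dimension $r$ evaluates at most $r$ real linear functionals of $m$ and applies an arbitrary function to the results. Each functional may be chosen deterministically from the earlier values. This covers NEMO with any basis and any network, neural operators that read $m$ on a grid, and adaptive solvers that access $m$ by quadrature. We write
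\[
e(r,\kappa)=\inf_{\widehat{\mathbf P}}\ \sup_{m\in\mathcal W}\|\widehat{\mathbf P}(m)-\mathbf P(m)\|_F
\]
for the least error of such a method. The method may depend on $\kappa$ and on all the fixed data.

\paragraph{Sampling encoders}
A sampling method evaluates $m$ at a finite sequence of points. The next point, the decision to stop, and the output are measurable functions of a random seed and the earlier values. We write $N(\epsilon,\kappa)$ for the infimum, over methods with $\sup_{m\in\mathcal W}\E\|\widehat{\mathbf P}-\mathbf P(m)\|_F^2\le\epsilon^2$, of the worst-case expected number of evaluations.

\section{Results}\label{sec:results}

Constants may depend on $n,\alpha,M,\Gamma,\gamma$ and on the sources, sensors and observation times. They do not depend on $\kappa$, $r$ or $\epsilon$ unless this is stated.

\subsection{Linear encoders}

\begin{theorem}[P\'eclet Law for Linear Encoders]\label{thm:linear}
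Let $n\ge2$ and let Assumption~\ref{ass} hold. There is $M_0$ such that for every $M\ge M_0$ there are $c,C,\kappa_0>0$ with the following properties. For all $0<\kappa\le\kappa_0$ and $r\ge1$,
\begin{equation}\label{eq:law}
c\,\mathcal E\le e(r,\kappa)\le C\,\mathcal E,\qquad \mathcal E=\min\big\{1,\ \Pe^{2}\,r^{-2(1+\alpha)/n}\big\}.
\end{equation}
The upper bound is attained by NEMO with a Fourier basis for $m$, and needs neither Assumption~\ref{ass} nor $M\ge M_0$.

Moreover, for each such $\kappa$ and $r$ there is a probability measure $\mu$ on $\mathcal W$ for which every function of the first $r$ POD coefficients, taken in $L^2(\T^n)$, has root-mean-square error at least $c\,\mathcal E$ under $\mu$.
\end{theorem}

The proof is in Appendices~\ref{app:flow} and~\ref{app:linear}. For small $\epsilon$, the least encoder dimension that guarantees error $\epsilon$ is therefore
\[
r_m\asymp\big(\Pe/\sqrt\epsilon\,\big)^{n/(1+\alpha)}.
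\]
A network needs a nonzero weight for each coefficient that it uses, so this is also a lower bound on the size of any NEMO with that guarantee. It holds however much training data is available.

\subsection{Sampling encoders}

\begin{theorem}[P\'eclet Law for Sampling Encoders]\label{thm:sampling}
\emph{(i)} For $n\ge2$ and $M>0$ there are $C,\kappa_0>0$ such that
\[
N(\epsilon,\kappa)\le C\epsilon^{-2}\Pe^{1/(1+2\alpha)}\qquad\text{for }0<\kappa\le\kappa_0,\quad\kappa\le\epsilon\le1.
\]
\emph{(ii)} Let $n\ge3$ and let Assumption~\ref{ass} hold. There are $M_0,c,\epsilon_0>0$, and for each $0<\epsilon\le\epsilon_0$ a number $\kappa_1(\epsilon)>0$, such that
\[
N(\epsilon,\kappa)\ge c\,\epsilon^{-2}\Pe^{1/(1+2\alpha)}\qquad\text{for }M\ge M_0,\quad0<\kappa\le\kappa_1(\epsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sampling}. The optimal method follows particles and reads the wind only near their paths. When errors are averaged over a distribution of winds, as in the training of NEMO, the randomness can be removed.

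\begin{corollary}\label{cor}
In the range of Theorem~\ref{thm:sampling}(i), every probability measure $\mu$ on $\mathcal W$ admits a deterministic adaptive sampling method whose root-mean-square error under $\mu$ is at most $\epsilon$ and whose mean number of evaluations is at most $C\epsilon^{-2}\Pe^{1/(1+2\alpha)}$.
\end{corollary}
\begin{proof}
Use the theorem with accuracy $\epsilon/2$; its proof covers accuracies down to $\kappa/2$. By Fubini's theorem and Markov's inequality, there is a seed for which the $\mu$-averages of the squared error and of the cost are each at most four times their expectations.
\end{proof}

On the distributions of Theorem~\ref{thm:linear}, a nonlinear encoder therefore beats POD by a power of $\Pe$ at any fixed small mean-square error.

\subsection{Comparison with existing bounds}

The standard energy estimate bounds the change in concentration by $C\kappa^{-1/2}\|m-m'\|_{L^2}$; see \cite[Lemma 2.2]{js}. Combined with Fourier truncation, it gives $r_m\le C(\Pe/\epsilon^2)^{n/(2\alpha)}$. Table~\ref{tab} compares this with the sharp laws.

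\begin{table}[h]
\centering
\caption{\textbf{Measurements of the wind for accuracy $\epsilon$} when $n=3$ and $\alpha=1/3$, in the parameter ranges of the theorems.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Encoder & Error & Count & Status\\
\midrule
Fourier, standard estimate & worst case & $\Pe^{9/2}\epsilon^{-9}$ & upper bound\\
Linear (Theorem~\ref{thm:linear}) & worst case & $\Pe^{9/4}\epsilon^{-9/8}$ & sharp\\
Sampling (Theorem~\ref{thm:sampling}) & mean square, each wind & $\Pe^{3/5}\epsilon^{-2}$ & sharp\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion}

The two exponents have different physical origins. Eddies of size $h$ and speed $h^\alpha$ raise the effective diffusivity by the relative amount $(h^{1+\alpha}/\kappa)^2$. In a smooth flow this barely affects a sensor, since diffusion itself is negligible. Our background flow divides the plume among many slow cells, compresses it to the scale $\sqrt\kappa$, and reassembles it downstream. The sensor then measures the effective diffusivity of the cells. There are of order $h^{-n}$ eddies, and a linear encoder of much smaller dimension cannot tell whether they are present.

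A sampling encoder can detect those eddies by inspecting a few of them. Its limit comes from the displacement accumulated along a path. A particle crossing $1/\tau$ random shear layers of thickness $\tau$ and speed $\tau^\alpha$ is displaced by about $\tau^{1/2+\alpha}$. This equals $\sqrt\kappa$ when $\tau=\kappa^{1/(1+2\alpha)}$.

Roughness is essential to both laws. For uniformly Lipschitz winds, Gronwall's inequality for particle paths gives a Fourier encoder error $O(r^{-1/n})$ uniformly in $\kappa$. The exponent $n/(1+\alpha)$ thus tends to $n/2$ as $\alpha\to1$, and drops to zero for Lipschitz winds.

\section{Conclusions}\label{sec:conclusion}

For H\"older winds, a uniformly accurate reduced-basis neural operator must resolve the Obukhov--Corrsin scale, even if it predicts a single sensor reading. Encoders that sample along particle paths need a much smaller power of $\Pe$ in mean square, and we have determined the optimal power for $n\ge3$. This gives a quantitative basis for the nonlinear encoders proposed in~\cite{nemo}.

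The results have limits. The hard winds depend on $\kappa$ and are not claimed to be typical of atmospheric turbulence. The lower bounds do not apply to low-dimensional families such as the one tested in~\cite{nemo}. The upper bound in Theorem~\ref{thm:linear} concerns the encoder dimension, and we do not bound the size of the network that follows it. The mean-square lower bound is proved for POD only. The optimal mean-square exponent over all linear bases adapted to $\mu$ remains open, as does Theorem~\ref{thm:sampling}(ii) for $n=2$.

\appendix

\section{Overview of notation and basic estimates}\label{app:notation}

We denote points of space by $p$, the $L^2(\T^n)$ norm by $\|\cdot\|$, and the $L^2((0,1)\times\T^n)$ norm by $\|\cdot\|_2$. Set
\[
\mathcal L_m=\partial_t+m\cdot\nabla-\kappa\Delta,\qquad \en f=\sqrt\kappa\,\|\nabla f\|_2 .
\]
If $m$ is divergence free and $\mathcal L_mf=g+\nabla\cdot G$, testing with $f$ gives
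\begin{equation}\label{eq:energy}
\sup_{t\le1}\|f(t)\|+\en f\le C\big(\|f(0)\|+\|g\|_2+\kappa^{-1/2}\|G\|_2\big)
\end{equation}
with an absolute constant.

For a source $q$ and a sensor $b$, let $F(m)=\int b\,u(1)$. The adjoint state solves $\partial_tv+m\cdot\nabla v+\kappa\Delta v=0$ with $v(1)=b$. Estimates for $v$ follow from those for $u$ by reversing time and the sign of $m$.

As in homogenization theory~\cite{fp}, we write a perturbation of the wind as $w_j=\sum_i\partial_iH_{ij}$ with $H$ skew-symmetric. Then $w\cdot\nabla f=\nabla\cdot(H\nabla f)$. Let $u'$ be the state for $m+w$ and let $v$ be the adjoint state for $m$. Differentiating $\int u'v$ in time gives
\begin{equation}\label{eq:dual}
F(m+w)-F(m)=\mathcal B(u',v),\qquad
\mathcal B(f,g):=\int_0^1\!\!\int f\,w\cdot\nabla g=\int_0^1\!\!\int\nabla g\cdot H\nabla f ,
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:B}
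|\mathcal B(f,g)|\le\kappa^{-1}\|H\|_\infty\en f\,\en g .
\end{equation}

\section{A steady flow that slows and reassembles the plume}\label{app:flow}

\subsection{Coordinates}\label{app:coord}

Let $q,b$ be as in Assumption~\ref{ass}. Then $F$ is a fixed linear functional of $\mathbf F$, so lower bounds for $F$ suffice.

Choose a point where $q\ne0$ and a point where $b\ne0$. Use local Euclidean coordinates $p=(x,z,y)\in\R\times\R\times\R^{n-2}$ whose $z$-axis runs from the first point to the second. By the separation condition, the origin can be placed between the two points so that $E_q\subset\{z<0\}$ and $E_b\subset\{z>0\}$. Both supports lie within distance $1/10$ of the origin. Define
\[
R(x,y,\zeta)=\int_\R q(x,z,y)\,b(x,z+\zeta,y)\,dz .
\]
The function $R(0,0,\cdot)$ is supported in $(0,1/10]$. It is nonzero, because its Fourier transform is a product of two nonzero entire functions. Hence $\partial_\zeta^2R(0,0,U)\ne0$ for some $U\in(0,1/10]$. Replacing $b$ by $-b$ if necessary, we fix $0<\ell\le1/100$ such that
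\begin{equation}\label{eq:concave}
E_q\subset\{z<-2\ell\},\quad E_b\subset\{z>2\ell\},\quad
-\partial_\zeta^2R\ge c>0\ \text{ for }|x|,|y|,|\zeta-U|\le\ell .
\end{equation}
For $|x|,|y|,|z|\le\ell$, a change of variables gives
\begin{equation}\label{eq:ray}
\int_0^1\partial_zq(p-tUe_z)\,\partial_zb(p+(1-t)Ue_z)\,dt=-U^{-1}\partial_\zeta^2R(x,y,U)\ge c .
\end{equation}
Here we used that the integrand vanishes for $t\notin[0,1]$, by the support conditions.

We construct smooth divergence-free fields $\mathbf v$ on $\R^n$ and transfer them to the torus as follows. Fix a smooth map $\pi:\T^n\to\R^n$ that agrees with the coordinates on $B=\{|p|<1/3\}$, and set
\[
\pi^*\mathbf v=\operatorname{adj}(D\pi)\,\mathbf v\circ\pi .
\]
This field is divergence free by the Piola identity. It equals $\mathbf v$ on $B$ and satisfies $\|\pi^*\mathbf v\|_{C^\alpha}\le C\|\mathbf v\|_{C^\alpha}$. Its value at $p$ is determined by $\mathbf v(\pi(p))$.

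\subsection{Iterated quarter turns}

Planar H\"older flows that feed a Cantor set of positive measure appear in~\cite{abc,js}. We need a version that is smoothly conjugate to a uniform flow, with derivative bounds that lose no power of the scale. We build it from localized quarter turns, a device used in Anosov--Katok constructions~\cite{fs}. For a diffeomorphism $T$, write $T_*\mathbf v=(DT\,\mathbf v)\circ T^{-1}$. If $T$ preserves area, then $T_*e_z$ is divergence free.

\begin{proposition}\label{prop:turn}
For $0<\eta\le1/8$ there is a smooth area-preserving diffeomorphism $\varphi_\eta$ of $[-1,1]^2$ that is the identity near the boundary and is the rotation $J$ by $90^\circ$ on $[-1+\eta,1-\eta]^2$. It satisfies $\|\varphi_\eta^{\pm1}\|_{C^2}\le C\eta^{-A}$ for absolute constants $A,C$.
\end{proposition}
\begin{proof}
Let $\nu\in[2/\eta,4/\eta]$ be an even integer and let $\rho(x,z)=(x^\nu+z^\nu)^{1/\nu}$. The inner square lies in $\{\rho\le1-\eta/2\}$. The solution of $\mathbf c'=J\nabla\rho(\mathbf c)$, $\mathbf c(0)=(1,0)$, runs periodically around $\{\rho=1\}$, and $\det(\mathbf c,\mathbf c')=\mathbf c\cdot\nabla\rho(\mathbf c)=1$. In the coordinates $(\rho,t)\mapsto\rho\,\mathbf c(t)$, the area element is therefore $\rho\,d\rho\,dt$. Since $\rho\circ J=\rho$, the quarter period $t_*\le2$ satisfies $\mathbf c(t+t_*)=J\mathbf c(t)$.

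Take a cutoff $\chi$ equal to $1$ on $[0,1-\eta/2]$ and to $0$ on $[1-\eta/4,\infty)$, with $|\chi^{(j)}|\le C\eta^{-j}$ for $j\le2$. Put
\[
\varphi_\eta(\rho\,\mathbf c(t))=\rho\,\mathbf c(t+t_*\chi(\rho)).
\]
This map preserves area, equals $J$ on $\{\rho\le1-\eta/2\}$, and is the identity on $\{\rho\ge1-\eta/4\}$. On $\{1/2\le\rho\le1\}$, the derivatives of $\rho$ up to order three are polynomially bounded in $\nu$, and the Jacobian of the coordinate map is at least $1/2$. The derivative bounds follow from the chain rule.
\end{proof}

\begin{proposition}\label{prop:flow}
For each $K\ge1$ there are $\vartheta\in[1/2,1]$ and a smooth area-preserving diffeomorphism $T$ of the $(x,z)$-plane, equal to the identity outside a compact subset of $(-\ell/2,\ell/2)^2$, with the following properties. Write $T^{-1}=(X,Z)$.
\begin{enumerate}
\item[(i)] $\|T_*e_z\|_{C^\alpha}\le C$, $|\nabla X|\le C$, and $|\nabla^jT^{-1}|\le C2^{jK}$ for $j=1,2$, with $C$ independent of $K$.
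\item[(ii)] There are $4^K$ intervals $I_j\subset[-\ell/2,\ell/2]$ of length $\lambda=\vartheta\ell4^{-K}$, with disjoint interiors, such that $T$ maps each $I_j\times[-\vartheta\ell/2,\vartheta\ell/2]$ affinely onto an axis-parallel square of side $\vartheta\ell2^{-K}$. On each of these \emph{slow squares}, $T_*e_z$ is a constant vector of length $2^{-K}$, and $|\nabla Z|=2^K$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $1\le k\le K$ set
\[
\eta_k=\tfrac18\min\{k,K+1-k\}^{-2},\qquad \vartheta_k=\prod_{j\le k}(1-\eta_j).
\]
Since $\sum\eta_k<1/2$, we have $\vartheta:=\vartheta_K\ge1/2$. We construct maps $T^{(k)}=T_k\circ\dots\circ T_1$ and sets $\Omega_k$, each a union of $4^k$ squares of side $\vartheta_k\ell2^{-k}$. On each square, $(T^{(k)})^{-1}$ will be affine and $\mathbf v_k:=T^{(k)}_*e_z$ will equal $2^{-k}e$ for a unit vector $e$ parallel to a side. Start from $\Omega_0=[-\ell/2,\ell/2]^2$ and the identity map.

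Cut each square of $\Omega_{k-1}$ into two equal rectangles by a line parallel to its vector $e$. On each rectangle, let $T_k$ be $\varphi_{\eta_k}$ conjugated by the axis-preserving affine map from $[-1,1]^2$. Let $T_k$ be the identity elsewhere. The concentric rectangle smaller by the factor $1-\eta_k$ is mapped affinely onto itself. Its long side is parallel to $e$ and is twice its short side, so $e$ is sent to $\frac12e'$ for a unit vector $e'\perp e$. Cut this smaller rectangle into two squares by a line parallel to $e'$. These squares form $\Omega_k$.

Every cut is parallel to the current velocity, and so pulls back to a line $x=\text{const}$. Every shrinking is concentric. This proves (ii) for $T=T^{(K)}$.

We have $|\nabla^jT_k^{\pm1}|\le C2^{(j-1)k}\eta_k^{-A}$ for $j=1,2$. On $\Omega_{k-1}\setminus\Omega_k$ the later maps are the identity, so $T^{-1}=(T^{(k-1)})^{-1}\circ T_k^{-1}$. The first factor is affine on each square, with linear part of norm $2^{k-1}$. On this set, therefore,
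\[
|\nabla^jT^{-1}|\le C2^{jk}(K+1-k)^{2A}\le C2^{jK}.
\]
The same bound is immediate on $\Omega_K$ and outside $\Omega_0$.

Next, $\mathbf v_k-\mathbf v_{k-1}$ is smooth and supported in $\Omega_{k-1}$. It is bounded by $C2^{-k}\eta_k^{-A}$, and its gradient by $C\eta_k^{-2A}$. Its $C^\alpha$ norm is thus at most $C2^{-(1-\alpha)k}k^{4A}$, which is summable. Finally, $|\nabla X|=|T_*e_z|$ because $T$ preserves area.
\end{proof}

Planar maps and fields are extended to $\R^n$ without dependence on $y$ or motion in $y$.

\section{Analysis of linear encoders}\label{app:linear}

\subsection{Upper bound}

Let $S_j$ be the usual smooth dyadic Fourier cutoffs, with symbols equal to $1$ for $|k|\le2^j$ and to $0$ for $|k|\ge2^{j+1}$. Put $\Delta_j=S_j-S_{j-1}$ and $\delta_j=2^{-j(1+\alpha)}/\kappa$. The first step is a commutator estimate in the spirit of~\cite{cet}.

\begin{proposition}\label{prop:high}
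For smooth $q$ and divergence-free $m$, the solution of \eqref{eq:pde} satisfies $\en{u-S_ju}\le C\delta_j$ for $j\ge0$. The constant depends on $m$ only through a bound on $\|m\|_{C^\alpha}$.
\end{proposition}
\begin{proof}
Let $k_j$ be the convolution kernel of $\Delta_j$ on $\R^n$. Then $\mathcal L_m\Delta_ju=g_j$, where
\[
g_j(p)=\int k_j(p-p')\,(m(p)-m(p'))\cdot\nabla u(p')\,dp',\qquad \|g_j\|_2\le C2^{-j\alpha}\|\nabla u\|_2 .
\]
Test with $\Delta_ju$ and use $\|\Delta_ju\|_2\le C2^{-j}\|\nabla\Delta_ju\|_2$. This gives
\[
\en{\Delta_ju}^2\le\tfrac12\|\Delta_jq\|^2+C\delta_j\en u\,\en{\Delta_ju}.
\]
Since $\en u\le C$ and $\|\Delta_jq\|\le C4^{-j}\le C\delta_j$, we get $\en{\Delta_ju}\le C\delta_j$. Summing over the higher blocks proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:linear}]
Let $j\ge2$, $w=m-S_jm$, and $H_{ik}=\Delta^{-1}(\partial_iw_k-\partial_kw_i)$. The spectrum of $H$ lies outside the closed ball of radius $2^j$, and
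\[
\|H\|_\infty\le C\sum_{i>j}2^{-i}\|\Delta_im\|_\infty\le C\kappa\delta_j .
\]
Let $u$ be the state for $m$ and let $v$ be the adjoint state for $S_jm$, whose $C^\alpha$ norm is at most $CM$. Comparing spectra shows that $\mathcal B(S_{j-2}u,S_{j-2}v)=0$. By \eqref{eq:dual}, \eqref{eq:B} and Proposition~\ref{prop:high},
\[
|F(m)-F(S_jm)|\le C\delta_j\big(\en{u-S_{j-2}u}\,\en v+\en u\,\en{v-S_{j-2}v}\big)\le C\delta_j^2 .
\]
The same argument on $(0,t_i)$ applies to every entry of $\mathbf F$.

The matrix $\mathbf F(S_jm)$ is a function of at most $C2^{jn}$ real Fourier coefficients of $m$, and this function is continuous by \eqref{eq:energy}. A ReLU network therefore approximates it to any accuracy on the bounded set of coefficients. Choose $2^{jn}\asymp r$. When $\delta_j>1$, or when $r$ is too small to allow $j=2$, the zero network attains the bound.
\end{proof}

\subsection{Response to small eddies}

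\begin{proposition}\label{prop:eddies}
Under Assumption~\ref{ass} there are $M_0,c,\kappa_0>0$ with the following property. Let $\kappa\le\kappa_0$, and let $h>0$ satisfy $\delta:=h^{1+\alpha}/\kappa\le c$. Then there are a smooth divergence-free wind $m_0$ and $N\ge ch^{-n}$ disjointly supported translates $w_i$ of a smooth divergence-free field such that, for $\sigma\in[-1,1]^N$ and $w_\sigma=\sum\sigma_iw_i$, we have $\|m_0+w_\sigma\|_{C^\alpha}\le M_0$ and
\begin{equation}\label{eq:expansion}
F(m_0+w_\sigma)=F(m_0)+\mathsf L(\sigma)-\sum_{i=1}^NQ_i\sigma_i^2+\mathsf R(\sigma).
\end{equation}
Here $\mathsf L$ is linear, $Q_i\ge\mathsf A/N$ and $|\mathsf R(\sigma)|\le\mathsf A/10$, for a number $\mathsf A\ge c\delta^2$.
\end{proposition}
\begin{proof}
Let $\beta_0$ be a small number, to be fixed at the end. Constants in this proof do not depend on it. Choose $K$ so that $\beta:=2^K\sqrt\kappa\in[\beta_0/2,\beta_0]$, and assume $\delta\le\beta_0/2$. Since $h\le\kappa^{1/(1+\alpha)}$ and $\alpha<1$, for small $\kappa$ we have
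\begin{equation}\label{eq:small}
\delta\le\beta,\qquad h\le\beta^2\sqrt\kappa,\qquad h2^K\le\beta^3 .
\end{equation}

\emph{Step 1: the background flow.} With $T$ from Proposition~\ref{prop:flow}, set
\[
m_0=\pi^*(U\,T_*e_z),\qquad \bar u(t,p)=q(T^{-1}p-tUe_z),\qquad \bar v(t,p)=b(T^{-1}p+(1-t)Ue_z).
\]
Both functions are supported in $B$ and are annihilated by $\partial_t+m_0\cdot\nabla$. By \eqref{eq:concave}, $\bar u(0)=q$ and $\bar v(1)=b$. Their spatial derivatives of order $j=1,2$ are $O(2^{jK})$, so $\kappa|\Delta\bar u|+\kappa|\Delta\bar v|\le C\beta^2$. Let $u,v$ be the state and adjoint state for $m_0$. By \eqref{eq:energy},
\begin{equation}\label{eq:base}
\en{u-\bar u}+\en{v-\bar v}\le C\beta^2,\qquad \en u+\en v\le C\beta .
\end{equation}

\emph{Step 2: the eddies.} The slow squares have total area at least $\ell^2/4$. By \eqref{eq:small}, their side is at least $2h$ if $\beta_0$ is small. We can therefore choose $N\asymp h^{-n}$ disjoint cubes $p_i+(0,h)^n$, each inside the product of a slow square with $\{|y|\le\ell\}$.

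Fix a divergence-free $V^0\in C_c^\infty((0,1)^n;\R^n)$ whose values span $\R^n$. A sum of disjoint planar vortices will do. The matrix $\mathsf D_{jk}=\int\nabla V^0_j\cdot\nabla V^0_k$ is then positive definite. Put
\[
V=h^{2+\alpha}\sum_i\sigma_iV^0\Big(\frac{p-p_i}h\Big),\qquad w_\sigma=\Delta V,\qquad H_{jk}=\partial_jV_k-\partial_kV_j .
\]
Then $H$ represents $w_\sigma$ as in Appendix~\ref{app:notation}, $\|w_\sigma\|_{C^\alpha}\le C$, and
\[
|V|\le Ch\kappa\delta,\qquad |\nabla V|+|H|\le C\kappa\delta,\qquad |w_\sigma|\le C\kappa\delta/h .
\]
Together with Proposition~\ref{prop:flow}(i), this fixes $M_0$.

Let $u'$ be the state for $m_0+w_\sigma$. Since $\mathcal L_{m_0+w_\sigma}(u'-u)=-\nabla\cdot(H\nabla u)$, we have $\en{u'-u}\le C\delta\beta$. Hence
\begin{equation}\label{eq:uprime}
\en{u'-\bar u}\le C\beta^2 .
\end{equation}

\emph{Step 3: the corrector.} Let $f=\kappa^{-1}V\cdot\nabla\bar u$. On the support of $V$, the map $T^{-1}$ is affine and $|m_0|\le2^{-K}$. There $|\nabla^j\bar u|+|\partial_t\nabla^j\bar u|\le C2^{jK}$ for $j\le3$. It follows that
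\[
f(0)=0,\qquad |f|+|\partial_tf|\le C\delta h2^K,\qquad \en f\le C\delta\beta .
\]
We have $\mathcal L_{m_0}(u'-u)=-w_\sigma\cdot\nabla u'$, and the leading term of $\mathcal L_{m_0}f$ is $-w_\sigma\cdot\nabla\bar u$. Subtracting gives
\[
\mathcal L_{m_0}(u'-u-f)=-\nabla\cdot\big(H\nabla(u'-\bar u)+m_0f\big)-\partial_tf+2\nabla V:\nabla^2\bar u+V\cdot\nabla\Delta\bar u .
\]
By \eqref{eq:small} and \eqref{eq:uprime},
\begin{gather*}
\kappa^{-1/2}\|H\nabla(u'-\bar u)\|_2\le C\delta\beta^2,\qquad
\kappa^{-1/2}|m_0f|\le C\delta h\kappa^{-1/2}\le C\delta\beta^2,\\
|\partial_tf|+|\nabla V||\nabla^2\bar u|+|V||\nabla^3\bar u|\le C\delta\,(h2^K+\kappa4^K+h\kappa8^K)\le C\delta\beta^2 .
\end{gather*}
Thus $\en{u'-u-f}\le C\delta\beta^2$ by \eqref{eq:energy}. Now \eqref{eq:dual}, \eqref{eq:B} and \eqref{eq:base} give
\begin{align*}
F(m_0+w_\sigma)-F(m_0)&=\mathcal B(u,v)+\mathcal B(f,\bar v)+\mathcal B(u'-u-f,v)+\mathcal B(f,v-\bar v)\\
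&=\mathcal B(u,v)+\mathcal B(f,\bar v)+O(\delta^2\beta^3).
\end{align*}
The term $\mathsf L(\sigma):=\mathcal B(u,v)$ is linear in $\sigma$.

\emph{Step 4: the quadratic term.} In
\[
\mathcal B(f,\bar v)=\kappa^{-1}\int_0^1\!\!\int(V\cdot\nabla\bar u)(\Delta V\cdot\nabla\bar v),
\]
replace $\nabla\bar u$ and $\nabla\bar v$ on the $i$th cube by their values at $p_i$. The total error is $O(\kappa\delta^2h8^K)=O(\delta^2\beta^5)$. Integration by parts on each cube turns what remains into $-\sum Q_i\sigma_i^2$, with
\[
Q_i=\kappa\delta^2h^n\int_0^1\nabla\bar u(t,p_i)\cdot\mathsf D\,\nabla\bar v(t,p_i)\,dt .
\]
By the chain rule, $\nabla\bar u=(\partial_zq)\nabla Z+O(1)$ and $\nabla\bar v=(\partial_zb)\nabla Z+O(1)$, where $|\nabla Z|=2^K$. Apply \eqref{eq:ray} at $T^{-1}p_i$. The last integral is then at least $c4^K-C2^K$. For small $\kappa$ we obtain $Q_i\ge\mathsf A/N$ with $\mathsf A=c\delta^2\beta^2$. Since $|\mathsf R|\le C\delta^2\beta^3$, a small fixed $\beta_0$ completes the proof.
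\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:linear}]
Apply Proposition~\ref{prop:eddies} with $h=c'\min\{r^{-1/n},\kappa^{1/(1+\alpha)}\}$, where $c'$ is small enough that its hypothesis holds and $N\ge2r$. Then $\mathsf A\ge c\,\mathcal E$.

Run a method of dimension $r$ on $m_0$, and record the functionals that it uses. The vectors $\sigma\in[-1,1]^N$ for which all of them vanish on $w_\sigma$ form a nonempty polytope, cut out by at most $r$ equations. A vertex $\sigma$ has at least $N-r\ge N/2$ coordinates equal to $\pm1$. The method sees the same values on $m_0$ and on $m_0\pm w_\sigma$, so it gives all three winds the same output. On the other hand, \eqref{eq:expansion} gives
\[
2F(m_0)-F(m_0+w_\sigma)-F(m_0-w_\sigma)\ge\mathsf A-\tfrac15\mathsf A .
\]
Its error is therefore at least $\mathsf A/5$ for one of them.

For POD, let $\sigma_1,\dots,\sigma_r$ be independent uniform signs. For $i>r$, let $\sigma_i=\xi\sigma_i'$, where the $\sigma_i'$ are further independent signs and $\xi$ is an independent fair variable in $\{0,1\}$. Let $\mu$ be the law of $m_0+w_\sigma$. The $w_i$ are orthogonal eigenvectors of its covariance, with eigenvalue $\|w_1\|^2$ for $i\le r$ and half of that for $i>r$. The first $r$ POD coefficients thus depend only on $\sigma_1,\dots,\sigma_r$. Given these signs, \eqref{eq:expansion} shows that the conditional means of $F$ for $\xi=0$ and $\xi=1$ differ by at least $\mathsf A/2-\mathsf A/5$. The conditional standard deviation of $F$ is therefore at least $3\mathsf A/20$.
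\end{proof}

\section{Analysis of sampling encoders}\label{app:sampling}

\subsection{Upper bound}

We use exact simulation over short steps in a moving frame. Exact samplers for multivariate diffusions are constructed in~\cite{bz,bjl}, and the randomized parametrix series comes from~\cite{bk}. We claim no novelty for exact sampling itself. We include a proof because we need a cost bound that depends only on the supremum of the drift.

We use the following case of Huber's Bernoulli factory~\cite[Theorem 1]{huber}. Suppose that a coin has unknown bias $\mathsf p$, and that $2\mathsf p\le1-\varepsilon$ for a known $\varepsilon>0$. Then a coin of bias $2\mathsf p$ can be simulated with at most $19/\varepsilon$ flips in expectation. In this subsection, $y$ denotes a point of $\R^n$.

\begin{proposition}\label{prop:exact}
There are $\eta\in(0,1/2]$ and $C$, depending only on $n$, with the following property. Let $a:[0,1]\times\R^n\to\R^n$ be continuous with $|a|\le\eta$, and let $dY=a(s,Y)\,ds+dW$ with $Y_0=0$. Then $Y_1$ can be sampled exactly with at most $C$ evaluations of $a$ in expectation.
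\end{proposition}
\begin{proof}
Let $g_s$ be the centered Gaussian density with covariance $sI$, and let $\bar g_s=g_{5s/4}$. Choose $C_0$ such that $g_s\le C_0\bar g_s$ and $|\nabla g_s|\le C_0s^{-1/2}\bar g_s$. Iterating Duhamel's formula gives the density of $Y_1$ as
\[
f(y)=\sum_{k\ge0}\ \int_{0<s_1<\dots<s_k<1}\int_{\R^{nk}} g_{s_1}(y_1)\prod_{i=1}^k\big[-a(s_i,y_i)\cdot\nabla g_{s_{i+1}-s_i}(y_{i+1}-y_i)\big],
\]
where $(s_0,y_0)=(0,0)$ and $(s_{k+1},y_{k+1})=(1,y)$. The $k$th integrand is bounded in absolute value by
\begin{equation}\label{eq:major}
C_0(C_0\eta)^k\prod_{i=1}^k(s_{i+1}-s_i)^{-1/2}\prod_{i=0}^k\bar g_{s_{i+1}-s_i}(y_{i+1}-y_i).
\end{equation}
This integrates to $c_k\bar g_1(y)$, where $c_k=C_0(C_0\eta\sqrt\pi)^k/(k/2)!$ and the factorial is defined by the gamma function. The same estimate shows that the remainder of the iteration tends to zero in $L^1$. Let $\mathsf Z=\sum c_k$.

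Given $y$, draw $k$ with probability $c_k/\mathsf Z$, and draw the $(s_i,y_i)$ with density proportional to \eqref{eq:major}. The time increments then have a Dirichlet law, and the $y_i$ form a Brownian bridge. Let $\xi\in[-1,1]$ be the ratio of the integrand to \eqref{eq:major}. Computing $\xi$ takes $\sum kc_k/\mathsf Z\le C$ evaluations on average, and
\[
\E[\xi\mid y]=\rho(y):=\frac{f(y)}{\mathsf Z\,\bar g_1(y)}.
\]

We next bound $\rho$ from below. The same series shows that the transition density over $[3/4,1]$ is at least $g_{1/4}-C\eta\bar g_{1/4}$. For small $\eta$, this is at least $c>0$ at displacements of length at most $1$. Since $|Y_s-W_s|\le1/2$,
\[
f(y)\ge c\,\mathbb P(|W_{3/4}-y|\le\tfrac12)\ge c'g_{3/4}(y),\qquad\text{so}\qquad \rho(y)\ge\rho_0(y):=c''e^{-4|y|^2/15}.
\]

Now propose $y\sim\bar g_1$. A coin that shows heads with probability $(1-\xi)/2$, with a fresh $\xi$ for each flip, has bias $(1-\rho(y))/2$. Huber's factory turns it into a coin of bias $1-\rho(y)$, using at most $19/\rho_0(y)$ flips on average. Accept $y$ on tails, and otherwise start again. The accepted point has density $f$, and the expected number of proposals is $\mathsf Z$. By Wald's identity, the expected cost is at most
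\[
C\int\bar g_1/\rho_0\le C\int e^{-2|y|^2/15}\,dy<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(i)]
Let $d\mathcal X=m(\mathcal X)\,dt+\sqrt{2\kappa}\,dW$, with $\mathcal X_0$ uniform on $\T^n$. By duality, $\mathbf F_{ij}=\E[\phi_j(\mathcal X_0)b_i(\mathcal X_{t_i})]$.

Consider a step of length $\tau$ starting at $p$, and put $\varrho=\sqrt{\tau/(2\kappa)}$. Write the position after time $\tau s$ as $p+\tau s\,m(p)+\sqrt{2\kappa\tau}\,Y_s$. Then $Y$ has unit noise and drift
\[
a(s,y)=\varrho\,\big[m\big(p+\tau s\,m(p)+\sqrt{2\kappa\tau}\,y\big)-m(p)\big].
\]
For $|y|\le\varrho$ we have $|a|\le\varrho M((M+1)\tau)^\alpha\le C\tau^{1/2+\alpha}\kappa^{-1/2}$. Divide $[0,t_i]$ into equal steps of length $\tau\asymp\kappa^{1/(1+2\alpha)}$, with a constant small enough that this bound is at most $\eta$. Then $\varrho^2\asymp\kappa^{-2\alpha/(1+2\alpha)}$.

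On each step, project $a$ onto the ball of radius $\eta$ and apply Proposition~\ref{prop:exact}. The projection does not change the law of the path until it leaves $\{|y|\le\varrho\}$, which has probability at most $Ce^{-c\varrho^2}$. The bias in $\mathbf F$ is thus at most $C\tau^{-1}e^{-c\varrho^2}=o(\kappa)$. Averaging $O(\epsilon^{-2})$ independent particles gives the required error with $O(\epsilon^{-2}\tau^{-1})$ evaluations in expectation.
\end{proof}

\subsection{Lower bound}

We use two copies of the flow of Proposition~\ref{prop:flow}. The first delays thin stripes of the plume, and the second cancels the delay. A sideways displacement of order $\sqrt\kappa$ between them spoils the cancellation. The last step is Bakhvalov's averaging argument~\cite{novak}.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}(ii)]
Fix an integer $L\ge1$ and a small $\beta_0>0$. Constants do not depend on $L$, nor on $\beta_0$ until it is fixed in Step 4. The symbol $o(1)$ refers to $\kappa\to0$ with $L$ and $\beta_0$ fixed, uniformly in the signs introduced below. Choose $K$ with $4^K\sqrt\kappa\in[\beta_0/4,\beta_0]$. The intervals $I_j=[x_j,x_j+\lambda]$ of Proposition~\ref{prop:flow} then have length $\lambda\asymp\sqrt\kappa/\beta_0$.

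\emph{Step 1: delay and cancellation.} Let $\widetilde T$ act as $T$ on the two squares of side $\ell$ centered at $(x,z)=(0,\pm\ell)$, and as the identity elsewhere. We call $\{|z|\le\ell/2\}$ the gap.

Fix a nonzero $P\in C_c^\infty(0,1)$ with $|P'|\le\ell/16$. Fix $\omega\in C_c^\infty(-5\ell/4,5\ell/4)$ with $0\le\omega\le1$ and $\omega=1$ on $[-\ell,\ell]$. Let $\Sigma_0$ be the time-one map of the divergence-free field $(-P(x)\omega'(z),\,P'(x)\omega(z))$. For $|z|\le7\ell/8$ we have $\Sigma_0^{-1}(x,z)=(x,z-P'(x))$. Hence $(\Sigma_0)_*e_z-e_z$ is compactly supported in $(0,1)\times\{3\ell/4<|z|<5\ell/4\}$.

On each strip $I_j\times\R$, let $\Sigma$ be $\Sigma_0$ conjugated by $x\mapsto x_j+\lambda x$. Let $\Sigma$ be the identity elsewhere. Put $D(x)=\sum_jP'((x-x_j)/\lambda)$, and define
\[
\mathbf v=(\widetilde T\circ\Sigma)_*e_z,\qquad (X_1,Z_1)=\Sigma^{-1}\circ\widetilde T^{-1}.
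\]
In the gap, $\mathbf v=e_z$ and $(X_1,Z_1)=(x,z-D(x))$.

Since $\vartheta\ge1/2$, the field $\mathbf v-\widetilde T_*e_z$ is supported in the slow squares. On each of them it is the image of a fixed smooth compactly supported field under an affine map whose two singular values are $\asymp2^{-K}$. Its Lipschitz norm is therefore bounded, and $\|\mathbf v\|_{C^\alpha}\le C$.

The $(x,z)$-derivatives of the first component of $\Sigma^{-1}$ are $O(1)$ and $O(\lambda)$. Those of the second component are $O(1/\lambda)$ and $O(1)$. Proposition~\ref{prop:flow}(i) and the chain rule give
\begin{equation}\label{eq:labels}
|\nabla X_1|\le C,\qquad|\nabla Z_1|\le C/\lambda .
\end{equation}

\emph{Step 2: random shear.} Since $n\ge3$, we can choose disjoint open cubes $Y_1,\dots,Y_L\subset\{|y|\le\ell\}\subset\R^{n-2}$ of volume $\asymp1/L$. Take $\chi_l\in C_c^\infty(Y_l)$ with $0\le\chi_l\le1$ and $\int\chi_l^2\asymp1/L$. Let
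\[
N=\lfloor\lambda^{-2/(1+2\alpha)}\rfloor,
\]
and divide the gap into $N$ layers $z_i<z<z_i+\tau$ with $\tau=\ell/N$. Fix $\psi\in C_c^\infty(0,1)$ with integral one. For independent uniform signs $\sigma_{li}$, set
\[
a(z,y)=\frac{\lambda}{\tau\sqrt N}\sum_{l,i}\sigma_{li}\,\chi_l(y)\,\psi\Big(\frac{z-z_i}\tau\Big),\qquad m=\pi^*\big(U(\mathbf v+a\,e_x)\big).
\]
We have $|a|\le C\lambda\sqrt N\le CN^{-\alpha}$, and $|\nabla a|\le CN^{1-\alpha}$ for small $\kappa$. So $m$ is divergence free and $\|m\|_{C^\alpha}\le M_0$, with $M_0$ independent of $L$.

Let $A(z,y)=\int_{-\infty}^za(z',y)\,dz'$. Then $|A|+|\nabla A|=o(1)$. The total displacement across the gap is
\[
s(y)=A(\infty,y)=\lambda\sum_l\varsigma_l\chi_l(y),\qquad\varsigma_l=N^{-1/2}\sum_i\sigma_{li}.
\]

\emph{Step 3: the reading without diffusion.} Define
\[
X_2=X_1-A,\qquad Z_2=Z_1+D(X_1)-D(X_2),\qquad\bar u=q(X_2,Z_2-tU,y).
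\]
The derivatives of $X_2$ and $Z_2$ along $\mathbf v+ae_x$ are $0$ and $1$. Outside the gap, this holds because $a=0$ and $A$ does not depend on $z$. In the gap, it follows from $X_2=x-A$ and $Z_2=z-D(X_2)$. Thus $\bar u$, which is supported in $B$, solves $\partial_t\bar u+m\cdot\nabla\bar u=0$. By \eqref{eq:concave} and \eqref{eq:labels}, $\bar u(0)=q$ and $|\nabla\bar u|\le C/\lambda$.

On $E_b$ we have $X_2=x-s$ and $Z_2=z+E$, where $E(x,y)=D(x)-D(x-s(y))$. Therefore
\[
\int_{y\in Y_l}b\,\bar u(1)=\int_{Y_l}\int_\R R(x,y,U-E)\,dx\,dy+o(1).
\]
Expand the integrand to second order in $E$. The zeroth-order term integrates to a constant $R_l$. The first-order term integrates to $O(\|s\|_\infty)=o(1)$, as is seen by moving the translation from $D$ onto $\partial_\zeta R$. Since $|E|\le\ell/8$ and $E$ is supported in $|x|,|y|\le\ell$, \eqref{eq:concave} shows that the remainder lies between $-CE^2$ and $-cE^2$.

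We always have $\int E^2dx\le s^2\int|D'|^2\le C(s/\lambda)^2$. If $|s|\le c_1\lambda$, for a small $c_1$ depending only on $P$, then the translated bumps stay in their intervals and
\[
\int E^2dx=4^K\lambda\,\|P'-P'(\cdot-s/\lambda)\|_{L^2(\R)}^2\ge c(s/\lambda)^2 .
\]
Consequently
\begin{equation}\label{eq:inviscid}
\frac{c\,\varsigma_l^2}L\mathbf 1_{\{|\varsigma_l|\le c_1\}}-o(1)\ \le\ R_l-\int_{y\in Y_l}b\,\bar u(1)\ \le\ \frac{C\varsigma_l^2}L+o(1).
\end{equation}

\emph{Step 4: the effect of diffusion.} For $p\in E_b$, write $u(1,p)=\E\,q(\mathcal X_1)$, where $d\mathcal X=-m(\mathcal X)\,dt+\sqrt{2\kappa}\,dW$ and $\mathcal X_0=p$. With probability $1-o(1)$, the noise term stays below $\kappa^{1/4}$. In $B$ the wind has no $y$-component, and outside $\{|x|,|z|\le2\ell\}$ its speed is at most $1/10+o(1)$. On that event, the path therefore remains in $B$, and its $y$-coordinate moves by at most $\kappa^{1/4}$.

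Let $m^{(l)}$ be the wind obtained by deleting from $a$ all terms except those containing $\chi_l$, and let $u^{(l)}$ be its state. The path bound shows that $u(1)=u^{(l)}(1)+o(1)$ on $E_b\cap\{y\in Y_l\}$. On the part of $E_b$ outside all these sets, $u(1)$ is within $o(1)$ of the state for $a=0$. Hence
\begin{equation}\label{eq:split}
F(m)=F_0-\sum_{l=1}^LG_l+o(1),\qquad G_l:=R_l-\int_{y\in Y_l}b\,u^{(l)}(1).
\end{equation}
Here $F_0$ does not depend on the signs, and $G_l$ depends only on $(\sigma_{li})_i$.

Take a smooth cutoff $0\le\tilde\chi_l(y)\le1$ that equals $1$ near $\overline{Y_l}$ and has support of volume at most $C/L$. Let $\tilde u$ be the state for $m$ with initial datum $\tilde\chi_lq$. The path bound also gives $\tilde u(1)=u(1)+o(1)$ on $E_b\cap\{y\in Y_l\}$. Since $\mathcal L_m(\tilde u-\tilde\chi_l\bar u)=\nabla\cdot(\kappa\nabla(\tilde\chi_l\bar u))$, \eqref{eq:energy} yields
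\[
\|\tilde u(1)-\tilde\chi_l\bar u(1)\|\le C\en{\tilde\chi_l\bar u}\le C\beta_0L^{-1/2}+o(1).
\]
The restriction of $b$ to $\{y\in Y_l\}$ has $L^2$ norm at most $CL^{-1/2}$. Combining these facts with \eqref{eq:inviscid}, we obtain for small $\kappa$
\[
c\,\varsigma_l^2\mathbf 1_{\{|\varsigma_l|\le c_1\}}-C\beta_0\ \le\ LG_l\ \le\ C\varsigma_l^2+C\beta_0 .
\]
Now fix $\beta_0$ and $c_2>0$ so small that every value of $G_l$ on $\{c_1/2\le\varsigma_l\le c_1\}$ exceeds every value on $\{|\varsigma_l|\le c_2\}$ by at least $c/L$. With $\beta_0$ fixed, $N\asymp\Pe^{1/(1+2\alpha)}$.

\emph{Step 5: counting evaluations.} A value $m(p)$ depends on at most one sign, whose index is determined by $p$. We may assume that an evaluation reveals this sign. Suppose that a method uses at most $LN/6$ evaluations in expectation.

Let $n_l$ be the number of revealed signs with first index $l$, and let $\varsigma_l'$ be their sum divided by $\sqrt N$. Orthogonality of martingale increments gives $\E(\varsigma_l')^2=\E n_l/N$. Call $l$ \emph{good} if $n_l\le N/2$ and $|\varsigma_l'|\le1$. By Markov's inequality, $l$ fails to be good with probability at most $3\E n_l/N$. The expected number of good indices is thus at least $L/2$.

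Condition on the seed and on everything revealed. The remaining signs are still independent and uniform, so the $G_l$ are conditionally independent. For good $l$, the variable $\varsigma_l$ has conditional mean in $[-1,1]$ and conditional variance in $[1/2,1]$. By the Berry--Esseen theorem, each of the two events at the end of Step 4 has conditional probability at least $c$ when $N$ is large. The conditional variance of $G_l$ is then at least $c/L^2$.

The expected conditional variance of $\sum G_l$ is therefore at least $c/L$. By \eqref{eq:split}, the root-mean-square error of the method, averaged over the signs, is at least $cL^{-1/2}-o(1)$. The same bound then holds for some wind in $\mathcal W$.

For small $\epsilon$, choose $L=\lfloor c_3\epsilon^{-2}\rfloor$ with $c_3$ small. Then choose $\kappa_1(\epsilon)$ so that the resulting error in $\mathbf P$ exceeds $\epsilon$ for all $\kappa\le\kappa_1(\epsilon)$. We conclude that $N(\epsilon,\kappa)\ge LN/6\ge c\,\epsilon^{-2}\Pe^{1/(1+2\alpha)}$.
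\end{proof}

\end{document}
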